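# THE EXACT DELAY OF NESTED ALLOCATIONS ON DISCRETE SEARCH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary object lies in one of finitely or countably many boxes, and divisible effort is available to search for it. The detection functions are increasing and right continuous, but need not be concave. A search in which effort is only ever added may then lag behind the allocations that are optimal for the individual budgets. For every family of such detection functions we determine the exact worst-case lag of the best schedule, taken over all priors and all assignments of members of the family to boxes. It is the horizontal distance between certain rescaled detection functions and their superadditive hull. When all boxes share one detection function, every infinite prior whose successive ratios tend to one attains this worst case.

We also find all families for which the lag is zero. Either every member is concave, or all members describe repeated looks with decreasing yields, one common duration and one common superadditive profile. For each remaining family, total optimality already fails in a problem with two boxes and two increments. If the profile is strictly superadditive, every incrementally optimal sequence is totally optimal, although none of the detection functions is concave.

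## 1. INTRODUCTION

A planner who does not know when a search will be called off would like to be optimal at every moment. Spent effort cannot be moved, so this requires the optimal allocations for different budgets to be nested. When they are not, the planner may ask how much extra effort one schedule needs in order to match all of them. We answer this question for discrete search spaces.

A *detection function* is an increasing (that is, nondecreasing), right continuous function $b:[0,\infty)\to[0,1]$ with $b(0)=0$ and $b\not\equiv0$. Such a function is upper semicontinuous. Let $\mathcal B$ be a nonempty family of detection functions. A *problem over* $\mathcal B$ has finitely or countably many boxes $j=1,2,\dots$, with summable weights $p_j>0$ and functions $b_j\in\mathcal B$. Repetitions are allowed. A common factor in the weights is immaterial, so we do not normalize them. For an allocation $q=(q_j)\ge0$ put

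$$E(q)=\sum_j p_jb_j(q_j),\qquad C(q)=\sum_jq_j,\qquad V(T)=\max\{E(q):C(q)\le T\}.$$

The maximum exists by compactness and upper semicontinuity. We call $q$ *optimal* if $E(q)=V(C(q))$.

A *schedule* is a coordinatewise increasing family of allocations $\eta(T)$, $T\ge0$, with $C(\eta(T))=T$. Its coordinates are necessarily 1-Lipschitz. It has *delay* $\ell\ge0$ if

$$E(\eta(T+\ell))\ge V(T)\qquad\text{for all }T\ge0.\tag{1.1}$$

A schedule with delay $0$ is *uniformly optimal*. A sequence $0=q^0\le q^1\le\cdots$ is *incrementally optimal* if each $q^i$ maximizes $E$ among the allocations $q\ge q^{i-1}$ of cost $C(q^i)$. It is *totally optimal* if each $q^i$ is optimal.

Extending work of Koopman [12], Dobbie [6] and Arkin [1], Stone [14] showed that concavity is not needed when the prior has a density. In that case uniformly optimal schedules exist, and incremental optimality implies total optimality. For boxes he proved the implication for concave functions and gave a nonconcave counterexample. Concavity is also the standard sufficient condition for a uniformly optimal schedule of divisible effort on boxes; see [15, section 2.4] and the recent account [10, Theorem 2.1].

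The other classical positive case is that of indivisible looks with equal costs and decreasing yields [4], [15, chapter IV]. Kadane [11] treats unequal costs. Failure of nesting for S-shaped returns is studied in [3], and multiplicative guarantees under an unknown budget are given for related models in [5] and [16]. We know of no earlier converse to the two positive cases, and of no determination of the delay for given detection functions.

Section 2 supplies the converse, together with a nonconcave class to which Stone's theorem for boxes extends. Section 3 gives the exact delay for every family. It also shows how the delay vanishes when a continuous density is divided into small cells.

Several ingredients are borrowed. Our schedule is the usual Lagrange multiplier construction [7], [14]. The observation that only one box need be off its concave majorant is familiar from duality gap estimates [2]. The hull in section 3 is a form of Gomory's group relaxation [8], and our profiles correspond to the periodic subadditive functions of Gomory and Johnson [9]. The main new points are the converse and the lower bound against all schedules.

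We use the following notation for a detection function $b$. Let $m$ be its minimal concave majorant, and let

$$U=\inf\{y:b(y)=b(\infty)\},\qquad K=\{y\in[0,U]:b(y)=m(y)\}.$$

Here $[0,U]$ means $[0,\infty)$ if $U=\infty$. We call $K$ the *contact set*, and the components of $(0,U)\setminus K$ the *gaps*. Thus $b$ is concave exactly when it has no gap. The *effective effort* is

$$\varphi(y)=\min\{z\ge0:m(z)=b(y)\}.\tag{1.2}$$

Subscripts indicate the function or box to which these objects belong.

## 2. INCREMENTAL OPTIMIZATION

Fix $b$ and $s>0$. The function $b(y)-sy$ attains its maximum $c(s)$ on a compact subset of $[0,\min(U,1/s)]$. Let $a^-(s)$ and $a^+(s)$ be the least and greatest maximizers. We call $[a^-(s),a^+(s)]$ the *face* for $s$.

**LEMMA 2.1:** The following hold.

(a) If $s'<s$, then $a^+(s)\le a^-(s')$. Both $a^\pm(s')$ tend to $a^-(s)$ as $s'\downarrow s$, to $a^+(s)$ as $s'\uparrow s$, and to $U$ as $s'\downarrow0$. The faces cover $(0,U)$.

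(b) We have $m(y)\le c(s)+sy$, with equality exactly on the face. The ends of a face belong to $K$, and each gap lies in a face.

(c) The function $m$ is continuous and strictly increasing on $[0,U]$, with $m(0)=0$. Hence $\varphi$ is well defined, increasing and right continuous. Also $\varphi(y)\le y$, with equality exactly on the closed set $K$.

(d) We have $b(y)\le c(s)+s\varphi(y)$. Equality holds exactly when $\varphi(y)$ is in the face, and in particular when $y$ is.

**PROOF:** Adding the inequalities which define maximizers for $s$ and $s'$ gives the first assertion of (a). By upper semicontinuity, a finite limit of maximizers is a maximizer for the limiting slope, even if that slope is zero. This gives the three limits. Each $y\in(0,U)$ then lies in the face for $s=\sup\{s':a^+(s')\ge y\}$.

The line $c(s)+sy$ majorizes $b$ and touches it at $a^\pm(s)$. It therefore majorizes $m$ and equals $m$ on the face. If $y>a^+(s)$, choose $s'<s$ with $a=a^+(s')<y$. Then

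$$m(y)\le c(s')+s'y\le c(s)+(s-s')a+s'y<c(s)+sy.$$

The case $y<a^-(s)$ is symmetric. A face containing one point of a gap contains the whole gap, because its ends are in $K$. This proves (b).

We have $m(0),m(0+)\le c(s)\le b(1/s)$, and $b(1/s)\to0$ as $s\to\infty$. By (a) and (b), $m$ has a supporting line of positive slope at each point of $(0,U)$. It equals $b(\infty)$ from $U$ on. These facts give (c). Finally, (d) is (b) evaluated at $\varphi(y)$, and $\varphi$ maps each face into itself since it is increasing and fixes the ends. ∎

Now consider a problem and a multiplier $\lambda>0$. Let $c_j(\lambda)=\max_y\{p_jb_j(y)-\lambda y\}$, and let $[a_j^-(\lambda),a_j^+(\lambda)]$ be the face of $b_j$ for $\lambda/p_j$. Put

$$G(\lambda)=\sum_jc_j(\lambda),\qquad A^\pm(\lambda)=\sum_ja_j^\pm(\lambda).$$

These sums are finite because $0\le c_j\le p_j$ and $a_j^+\le p_j/\lambda$. Lemma 2.1(d) gives

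$$E(q)\le G(\lambda)+\lambda\sum_j\varphi_j(q_j),\tag{2.1}$$

with equality if every $q_j$ lies in its face.

The limits in Lemma 2.1(a) pass to the sums, so the intervals $[A^-(\lambda),A^+(\lambda)]$ cover $(0,\sum U_j)$. For $T$ in such an interval, define $\eta(T)$ by starting at $(a_j^-(\lambda))$ and raising the boxes in order of index to $a_j^+(\lambda)$ until the cost is $T$. By Lemma 2.1(a), this definition is consistent and increasing in $T$. Set $\eta(0)=0$. For $T\ge\sum U_j$, give $U_j$ to each box and add the excess to box 1; this allocation is optimal.

We call $\eta$ the *multiplier schedule*. For $0<T<\sum U_j$, there is a box $i$ such that all other coordinates of $\eta(T)$ are contact points. With $y=\eta_i(T)$, we obtain

$$E(\eta(T))=G(\lambda)+\lambda\,[\,T-y+\varphi_i(y)\,].\tag{2.2}$$

A *profile* of period $h>0$ is an increasing, right continuous function $g:\mathbb R\to\mathbb R$ such that $g(0)=0$ and, for all $t$ and $u$,

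$$g(t+h)=g(t)+h,\qquad g(t)+g(u)\le g(t+u),\qquad g(t)<t\ \text{ if }t\notin h\mathbb Z.$$

A detection function is a *look function* for $g$ if there are $\beta_0\ge\beta_1\ge\cdots\ge0$ such that

$$b(nh+u)=b(nh)+\beta_n\,g(u)\qquad\text{for }0\le u\le h,\ n=0,1,\dots.$$

Thus each look takes time $h$, and $g$ describes how its yield accrues. For a look function, $m$ interpolates linearly between the multiples of $h$, and $K=h\mathbb Z\cap[0,U]$. Moreover $\varphi\le g$, with equality on $[0,U]$.

**THEOREM 2.2:** For a family $\mathcal B$ of detection functions, the following are equivalent.

(i) Every problem over $\mathcal B$ has a uniformly optimal schedule.

(ii) For every two-box problem over $\mathcal B$ and all $0\le T<T'$, there are optimal allocations $q\le q'$ of costs $T$ and $T'$.

(iii) All members of $\mathcal B$ are concave, or all are look functions for a single profile.

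**PROOF:** Assume (iii), and put $g(t)=t$ in the concave case. By (2.1) and superadditivity, $V(T)\le G(\lambda)+\lambda g(T)$. By (2.2), the multiplier schedule attains this bound for $0<T<\sum U_j$. Thus (i) holds. Clearly (i) implies (ii).

Assume (ii). Take two boxes with arbitrary functions from $\mathcal B$ and arbitrary weights, and let $\lambda=1$. Define

$$d_i(y)=c_i+y-p_ib_i(y)\ge0,\qquad i=1,2.$$

On the face of box $i$ we have $d_i(y)=y-\varphi_i(y)$. An allocation is optimal exactly when it minimizes $d_1+d_2$ among those of the same cost.

*Step 1. If $y$ is in the face of box 1, then $(y,a_2^-)$ and $(y,a_2^+)$ are optimal. The same holds with the boxes interchanged.*

This is clear if $y$ is an end of the face, so let $y$ be interior. Fix $z\in\{a_2^-,a_2^+\}$ and $T=y+z$. Replace $p_2$ by a variable $w$, and write $V_w(T)$ for the resulting optimum. This is a finite convex function of $w$, so it is differentiable off a countable set. Off another countable set, the face of box 2 is a single point $z(w)$, since faces for different slopes have disjoint interiors.

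Let $w\to p_2$ outside both sets, from below if $z=a_2^-$ and otherwise from above. Then $z(w)\to z$, so eventually

$$a_1^-+z(w)<T<a_1^++z(w).$$

The allocations $(a_1^\pm,z(w))$ are the only optimal ones of their respective costs. By (ii), there are therefore optimal allocations $r,r'$ of cost $T$ with $r_2\ge z(w)\ge r_2'$.

Both $b_2(r_2)$ and $b_2(r_2')$ are subgradients of $V_w(T)$ in $w$, so they are equal. By monotonicity, $b_2(z(w))$ has the same value. Since $T-z(w)\ge r_1$, the allocation $(T-z(w),z(w))$ is optimal for weight $w$. Passing to the limit and using upper semicontinuity, we see that $(y,z)$ is optimal for weight $p_2$.

For the rest of the proof we may suppose that some $b_1\in\mathcal B$ has a gap. Fix $p_1$ so that the face of box 1 contains it. Let $D_i=a_i^+-a_i^-$, and put $\delta_i(u)=d_i(a_i^-+u)$ for $0\le u\le D_i$.

*Step 2. There is a profile $g$, of period $h$, such that every nondegenerate face of every member of $\mathcal B$ is a union of consecutive closed gaps $[\alpha,\alpha+h]$, on each of which $\varphi(\alpha+u)=\alpha+g(u)$.*

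Choose $b_2$ and $p_2$ so that the face in question is that of box 2. For $0\le t\le D_1+D_2$, let $\delta(t)$ be the minimum of $d_1+d_2$ at cost $a_1^-+a_2^-+t$. By Step 1, the two faces can be traversed optimally in either order. Thus the graph of $\delta$ is that of $\delta_1$ followed by that of $\delta_2$, and also that of $\delta_2$ followed by that of $\delta_1$.

We now argue as one does for commuting words [13]. Extend $\delta$ to $\mathbb R$ with period $D_1+D_2$. Translation by $D_1$ carries the first description into the second, so $D_1$ and $D_2$ are both periods. For $u\in[0,D_1]$ and $v\in[0,D_2]$, the definition of $\delta$ gives

$$\delta(u+v)\le\delta_1(u)+\delta_2(v)=\delta(u)+\delta(v).$$

By periodicity, $\delta$ is subadditive on $\mathbb R$.

The function $\delta$ is nonnegative, lower semicontinuous and not identically zero. Its zero set modulo $D_1$ is thus a proper closed subsemigroup of the circle, and hence a finite subgroup. So the zero set is $h\mathbb Z$ for some $h>0$. Subadditivity with $v=\pm h$ shows that $h$ is a period.

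Put $g(t)=t-\delta(t)$. On $[0,h]$ this equals $\varphi_1(a_1^-+t)-a_1^-$. Hence $g$ is a profile, and it does not depend on $b_2$ or $p_2$. Since $\delta_2=\delta$ on $[0,D_2]$, the claim follows.

*Step 3. No contact set contains a nondegenerate interval.*

Suppose that $K_2$ contains one. Choose an interior point $z$ of it at which $m_2$ is differentiable, and let $p_2=1/m_2'(z)$. The face of box 2 contains $z$, and by Step 2 it must be $\{z\}$. Moreover $d_2(z-v)=o(v)$ as $v\to0$. For small $v>0$, Step 1 gives

$$\delta_1(u)\le\delta_1(u+v)+d_2(z-v)\qquad\text{whenever }0\le u\le D_1-v.$$

Apply this $n$ times with $v=(D_1-u)/n$ and let $n\to\infty$. We get $\delta_1(u)\le\delta_1(D_1)=0$ for all $u$. This is impossible, since the face of box 1 contains a gap.

By Steps 2 and 3, every member of $\mathcal B$ has $K=h\mathbb Z\cap[0,U]$ and $\varphi=g$ on $[0,U]$. Since $b=m\circ\varphi$ and $m$ is affine on each gap, $b$ is a look function for $g$. ∎

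Call a profile *strict* if $g(t)+g(u)<g(t+u)$ whenever neither $t$ nor $u$ belongs to $h\mathbb Z$.

**THEOREM 2.3:** If all members of $\mathcal B$ are look functions for one strict profile, then in every problem over $\mathcal B$ each incrementally optimal sequence is totally optimal. If $\mathcal B$ violates (iii), there are a two-box problem over $\mathcal B$ and two budgets for which no sequence is totally optimal.

**PROOF:** The second statement is contained in Theorem 2.2. For the first, it suffices by induction to show that an optimal $q$ of cost $T$ lies below an optimal allocation of each cost $T'>T$. This is clear for $T=0$ and for $T\ge\sum U_j$.

Otherwise choose $\lambda$ with $A^-(\lambda)\le T\le A^+(\lambda)$, so that $V(T)=G(\lambda)+\lambda g(T)$. Then equality holds throughout

$$E(q)\le G(\lambda)+\lambda\sum_j\varphi_j(q_j)\le G(\lambda)+\lambda\sum_jg(q_j)\le G(\lambda)+\lambda g(T).$$

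By strictness, at most one $q_j$ lies outside $h\mathbb Z$. By Lemma 2.1(d), each $g(q_j)=\varphi_j(q_j)$ lies in the face of box $j$. For $0<u<h$ we have $g(u)>2g(u/2)\ge0$, so superadditivity makes $g$ strictly increasing. As $g$ fixes the ends of every face, $q_j$ itself lies in its face.

If $T'>A^+(\lambda)$, the multiplier schedule has $\eta(T')\ge q$, and we are done. If $T'\le A^+(\lambda)$, raise the boxes to $a_j^+(\lambda)$ one at a time, beginning with the exceptional box if there is one, until the cost is $T'$. At most one coordinate of the result is outside $h\mathbb Z$. Its value is therefore $G(\lambda)+\lambda g(T')$, which is optimal. ∎

**EXAMPLE 2.4:** The profile with $g_0(u)=u^2/h$ on $[0,h]$ is strict. Indeed, for $u,v\in(0,h)$ the difference $g_0(u+v)-g_0(u)-g_0(v)$ is $2uv/h$ or $2(h-u)(h-v)/h$, according as $u+v\le h$ or not. So the conclusion of Theorem 2.2 of [14] holds for functions which are strictly convex during every look.

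Convexity within a look is not required either. The function

$$g(t)=t-\frac{|\sin\pi t|+|\sin5\pi t|}{6\pi}$$

is a strict profile of period 1 which is neither convex nor concave on $[0,1]$.

**REMARK 2.5:** Every profile $g$ is a uniform limit of the strict profiles $(1-\varepsilon)g+\varepsilon g_0$. For a profile which is not strict, Theorem 2.2 shows that ties can always be resolved so as to preserve total optimality. Other resolutions may fail. For example, take two equal boxes with $b=\mathbf 1_{[1,\infty)}$. The allocation $(\frac14,\frac14)$ is optimal but has no optimal extension of cost 1. We do not classify the nonstrict profiles for which all ties are harmless.

**REMARK 2.6:** No look function is differentiable at $h$. To see this, put $\delta(t)=t-g(t)$. For $0<v<h$,

$$b(h)-b(h-v)=\beta_0\,(v+\delta(-v)),\qquad b(h+v)-b(h)\le\beta_0v.$$

Differentiability would force $\delta(-v)=o(v)$, and subadditivity would then give $\delta\equiv0$. Hence, if even one member of $\mathcal B$ is differentiable on $(0,\infty)$, condition (i) holds only when all members are concave.

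## 3. DELAY THEOREM

We now measure the failure of uniform optimality for an arbitrary family $\mathcal B$. Let $\Gamma$ be the closed subgroup of $\mathbb R$ generated by all the contact sets. Each contact set has a positive element, so $\Gamma=\mathbb R$ or $\Gamma=h\mathbb Z$ with $h>0$. For real $t$ define the *hull*

$$\Phi(t)=\sup\Big\{\kappa+\sum_{i=1}^r\varphi_{b_i}(y_i):\ \kappa+\sum_{i=1}^ry_i\le t\Big\},\tag{3.1}$$

where $r\ge0$, $\kappa\in\Gamma$, $b_i\in\mathcal B$ and $y_i\ge0$. The term $\kappa$ may be negative.

It follows directly that $\Phi$ is finite and increasing, and that $\Phi\ge\varphi_b$ on $[0,\infty)$ for each $b\in\mathcal B$. Also $\Phi(0)=0$, and

$$\Phi(t)\le t,\qquad\Phi(t)+\Phi(u)\le\Phi(t+u),\qquad\Phi(t+\kappa)=\Phi(t)+\kappa\quad(\kappa\in\Gamma).\tag{3.2}$$

Taking limits of finite sums shows that $\sum_j\varphi_j(q_j)\le\Phi(C(q))$ for every allocation. Define

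$$\Lambda(\mathcal B)=\inf\{\ell\ge0:\ \Phi(y-\ell)\le\varphi_b(y)\text{ for all }b\in\mathcal B,\ 0\le y<U_b\},\tag{3.3}$$

with $\inf\emptyset=\infty$. We shall show that this is the exact worst-case delay.

Two lemmas are needed. The first realizes the hull approximately with finitely many boxes. The second transfers lower bounds from one prior to another.

**LEMMA 3.1:** Given $D>0$ and $\varepsilon>0$, there are a finite collection of boxes over $\mathcal B$ and a number $t_0\ge0$ in $\Gamma$ such that

$$V(t)\ge G(1)+\Phi(t-\varepsilon)-\varepsilon\qquad\text{for }t_0\le t\le t_0+D.$$

**PROOF:** Suppose first that some $K_b$ contains a nondegenerate interval. Then $\Gamma=\mathbb R$ and $\Phi(t)=t$. Choose an interior point $z$ of the interval at which $m$ is differentiable. Take $n$ boxes with function $b$ and weight $1/m'(z)$, and let $t_0=nz$. Dividing $t_0+v$ equally gives the value $G(1)+t_0+v+o(1)$ as $n\to\infty$, uniformly for $0\le v\le D$. This proves the lemma in this case.

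Suppose next that no contact set contains a nondegenerate interval. Let $\Gamma_0\subset\Gamma$ be the group generated by the gap lengths. We claim that it is dense in $\Gamma$. If it is not dense in $\mathbb R$, the gap lengths are bounded away from zero. Each contact point is then a finite sum of gap lengths, and so $\Gamma_0=\Gamma$.

By a *gap box* for a gap $(\alpha,\alpha')$ of $b$ we mean a box with function $b$, weighted so that its face for $\lambda=1$ contains the gap. Effort $y\in[\alpha,\alpha']$ in this box yields exactly $c_j(1)+\varphi_b(y)$.

Choose a finite set $F$ meeting $[v-\varepsilon,v]$ for each $v\in[0,D]$. For $u\in F$, take an expression in (3.1) whose value is within $\varepsilon/2$ of $\Phi(u)$. Replace any $y_i>U_{b_i}$ by $U_{b_i}$, and absorb the contact points into $\kappa$. Each remaining $y_i$ lies in a gap, whose left end we call $\alpha_i$. Lower $\kappa+\sum\alpha_i$ by at most $\varepsilon/2$ to a number $\kappa'\in\Gamma_0$. Then

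$$\kappa'+\sum_i(y_i-\alpha_i)\le u,\qquad\kappa'+\sum_i(\varphi_{b_i}(y_i)-\alpha_i)\ge\Phi(u)-\varepsilon.\tag{3.4}$$

Associate with $u$ a block of boxes, each having a rest position and an active position. For each $y_i$ take a gap box with rest position $\alpha_i$ and active position $y_i$. Write $\kappa'$ as a signed sum of gap lengths, and take a gap box for each term. For a positive term the box rests at the left end of its gap and is active at the right end. For a negative term these positions are reversed.

Use disjoint blocks for the different $u\in F$. With all boxes at rest, the cost is some $t_0\in\Gamma$ and the value is $G(1)+t_0$. Given $v\in[0,D]$, activate the block of one $u\in F\cap[v-\varepsilon,v]$. By (3.4), the cost is at most $t_0+v$ and the value is at least

$$G(1)+t_0+\Phi(v-\varepsilon)-\varepsilon=G(1)+\Phi(t_0+v-\varepsilon)-\varepsilon.\qquad∎$$

**LEMMA 3.2:** Let $P$ be a problem with weights $w_1,\dots,w_n$ and functions $b_1,\dots,b_n$. Suppose that for every $\varepsilon>0$ there is a problem with the following properties.

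(1) It has a schedule with delay $\ell$.

(2) It contains $n$ distinct boxes with functions $b_1,\dots,b_n$ whose weights, after a common rescaling, are within $\varepsilon$ of $w_1,\dots,w_n$.

Then $P$ has a schedule with delay $\ell$.

**PROOF:** Fix $\varepsilon$. Let $\eta$ be the schedule in (1), let $S$ be the set of boxes in (2), and put $\sigma(T)=\sum_{j\in S}\eta_j(T)$. The function $\sigma$ is continuous and increasing. By monotonicity, $\eta(T)|_S$ depends only on $\sigma(T)$; call it $\zeta(\sigma(T))$.

No allocation on $S$ of cost at most $\sigma(T)-\ell$ is better than $\zeta(\sigma(T))$. Otherwise, substituting it into $\eta(T)$ would contradict (1.1).

If $\sigma$ is bounded, we must still extend $\zeta$. By (1.1), $E(\eta(T))\to\sum p_jb_j(\infty)$. The limit of $\eta(T)|_S$ therefore attains $b_j(\infty)$ in every box of $S$, and we may continue $\zeta$ from this limit in any way. Thus in either case $\zeta$ is a schedule on $S$ with delay $\ell$.

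Changing the rescaled weights to $w_1,\dots,w_n$ alters $E$ and $V$ by at most $n\varepsilon$. Hence in $P$,

$$E(\zeta(T+\ell))\ge V(T)-2n\varepsilon\qquad\text{for all }T\ge0.$$

Schedules are 1-Lipschitz, so along some sequence $\varepsilon\to0$ they converge pointwise to a schedule. By upper semicontinuity, the limit satisfies (1.1). ∎

**THEOREM 3.3:** Let $\mathcal B$ be any family of detection functions, and let $\Lambda=\Lambda(\mathcal B)$.

(a) If $\Lambda<\infty$, the multiplier schedule has delay $\Lambda$ in every problem over $\mathcal B$.

(b) If $0\le\ell<\Lambda$, there is a problem over $\mathcal B$ with finitely many boxes in which no schedule has delay $\ell$.

**PROOF:** For $y<U_b$ and small $\varepsilon>0$, (3.3) gives

$$\Phi(y-\Lambda)=\Phi\big((y+\varepsilon)-(\Lambda+\varepsilon)\big)\le\varphi_b(y+\varepsilon).$$

By right continuity, $\Phi(y-\Lambda)\le\varphi_b(y)$. This also holds at a finite $y=U_b$, where $\varphi_b(y)=y$. Thus for $0<T<\sum U_j$ with $T\ge\Lambda$, relations (2.2), (3.2) and (2.1) yield

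$$E(\eta(T))\ge G(\lambda)+\lambda[T-y+\Phi(y-\Lambda)]=G(\lambda)+\lambda\Phi(T-\Lambda)\ge V(T-\Lambda).$$

For $T=0$ and $T\ge\sum U_j$, the allocation $\eta(T)$ is optimal. This proves (a).

For (b), we shall force some box through an unfavorable effort level at a time when the optimum is close to the hull. Choose $\varepsilon>0$ with $\ell+\varepsilon<\Lambda$. There are $b\in\mathcal B$ and $y^*<U_b$ with $\Phi(y^*-\ell-\varepsilon)>\varphi_b(y^*)$. Decreasing $\varepsilon$, we may assume

$$\varphi_b(y^*)<\Phi(y^*-\ell-\varepsilon)-\varepsilon.\tag{3.5}$$

In particular $\varphi_b(y^*)<y^*$, so $y^*$ lies in a gap. Choose a weight $p$ whose face $[a,a']$ for $\lambda=1$ contains this gap, and put $c=\max_y\{pb(y)-y\}$. Then $a<y^*<a'$.

Take the boxes of Lemma 3.1 with $D=a'-a$, and adjoin $N$ *main boxes* with function $b$ and weight $p$. By placing each main box at $a$ or $a'$, we find for the enlarged problem that

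$$V(t)\ge G(1)+\Phi(t-\varepsilon)-\varepsilon\qquad\text{for }t_0+Na\le t\le t_0+Na'.\tag{3.6}$$

Suppose that a schedule $\eta$ has delay $\ell$, and set

$$T_0=t_0+Na+\ell,\qquad T_1=t_0+Na'+\ell.$$

We claim that, if $N$ is large, some main box holds exactly $y^*$ at a time in $[T_0,T_1]$.

For $0<\mu<1$, let $a''\ge a'$ be the right end of the face of a main box for the multiplier $\mu$. By Lemma 2.1(a), we can fix $\mu$ so close to 1 that

$$\frac{a''-a'}{a''-y^*}<1-\frac a{y^*}.\tag{3.7}$$

In what follows, $O(1)$ denotes a quantity bounded independently of $N$ and $\eta$.

At time $T_0$, at most $T_0/y^*=Na/y^*+O(1)$ main boxes have reached $y^*$. Let $n$ be the number which have not reached it at time $T_1$. For every $y$,

$$pb(y)-\mu y\le c+(1-\mu)y.$$

The left side is maximized at $a''$, so it is also at most $c+(1-\mu)a''$. Summing over all boxes gives

$$E(\eta(T_1))-\mu T_1\le Nc+(1-\mu)\,[\,ny^*+(N-n)a''\,]+O(1).$$

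On the other hand, (1.1) and (3.6) give

$$E(\eta(T_1))-\mu T_1\ge Nc+(1-\mu)Na'-O(1).$$

Hence $n(a''-y^*)\le N(a''-a')+O(1)$. By (3.7), for large $N$ some main box is below $y^*$ at $T_0$ and has reached it by $T_1$. The claim follows from the continuity of $\eta$.

Let $T\in[T_0,T_1]$ be a time at which a main box holds $y^*$. Using (2.1), (3.5), superadditivity and (3.6) in turn, we obtain

$$\begin{aligned}E(\eta(T))&\le G(1)+\varphi_b(y^*)+\Phi(T-y^*)\\&<G(1)+\Phi(y^*-\ell-\varepsilon)+\Phi(T-y^*)-\varepsilon\\&\le G(1)+\Phi(T-\ell-\varepsilon)-\varepsilon\\&\le V(T-\ell).\end{aligned}$$

This contradicts (1.1). ∎

The prior in this proof was specially chosen. For a common detection function, the same bound holds for many ordinary priors. By the *least delay* of a problem we mean the infimum of the delays of its schedules.

**THEOREM 3.4:** Let $b$ be a detection function, and let $\Lambda=\Lambda(\{b\})\in[0,\infty]$.

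(a) Suppose that there are infinitely many boxes, all with function $b$, and that $p_{j+1}/p_j\to1$. Then the least delay is exactly $\Lambda$.

(b) Let $f$ be a continuous probability density on $\mathbb R^k$. Divide $\mathbb R^k$ into a grid of cubes of volume $v$. Regard each cube $Q$ of positive probability as a box with weight $\int_Qf$ and detection function $y\mapsto b(y/v)$. Then the least delay $\ell_v$ satisfies $\ell_v\le\Lambda v$, and $\ell_v/v\to\Lambda$ as $v\to0$.

**PROOF:** In (b), measuring effort in units of $v$ gives a problem over $\{b\}$. Both upper bounds therefore follow from Theorem 3.3(a). Fix $0\le\ell<\Lambda$, and let $w_1,\dots,w_n$ be the weights of the problem in Theorem 3.3(b).

In (a), $\log p_j\to-\infty$ with steps tending to zero. Thus, for each $\varepsilon>0$ and all sufficiently small $\theta>0$, every interval $(w_i-\varepsilon,w_i+\varepsilon)$ contains $p_j/\theta$ for at least $n$ indices $j$. A schedule with delay $\ell$ would now contradict Lemma 3.2.

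In (b), $f$ takes every value in $(0,\sup f)$. Given $\varepsilon>0$, we may therefore choose $\theta>0$ and distinct points $x_1,\dots,x_n$ with $|f(x_i)/\theta-w_i|<\varepsilon/2$. For small $v$ these points lie in distinct cubes, whose weights divided by $\theta v$ are within $\varepsilon$ of the $w_i$. If $\ell_v/v<\ell$ for arbitrarily small $v$, Lemma 3.2 again gives a contradiction. ∎

Part (b) describes a search in which the effort density must be constant on each cube. When $\Lambda$ is finite, it gives the exact first-order correction to the existence theorem of [14] under this restriction.

**EXAMPLE 3.5:** If $\Gamma=\mathbb R$, then $\Phi(t)=t$ and

$$\Lambda=\sup\{y-\varphi_b(y):b\in\mathcal B,\ 0\le y<U_b\}.$$

This applies whenever some member agrees with its concave majorant on a nondegenerate subinterval of $[0,U]$.

Consider exponential search after a set-up time $\tau>0$, so that $b(y)=1-e^{-(y-\tau)_+}$. Here $K=\{0\}\cup[y_0,\infty)$ for some $y_0>\tau$. The function $y-\varphi(y)$ equals $y$ on $[0,\tau]$, is convex on $[\tau,y_0]$, and vanishes from $y_0$ on. Hence $\Lambda=\tau$.

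If the same set-up time is followed by a linear sweep, then $b(y)=\min\{1,(y-\tau)_+\}$. This is a look function whose profile is convex on $[0,1+\tau]$, and so $\Lambda=0$.

**EXAMPLE 3.6:** Consider indivisible looks of durations $\tau_1,\dots,\tau_r$, as in [11]. Thus $b_i$ is a step function with decreasing jumps at the positive multiples of $\tau_i$, and $\varphi_i(y)=\tau_i\lfloor y/\tau_i\rfloor$ on $[0,U_i]$. If the durations have a greatest common divisor $h$, then $\Phi(t)=h\lfloor t/h\rfloor$. Formula (3.3) gives

$$\Lambda=\max_i\tau_i-\gcd(\tau_1,\dots,\tau_r).$$

If they are incommensurable, $\Lambda=\max_i\tau_i$.

**EXAMPLE 3.7:** The delay is not determined by the contact sets or by the size of $m-b$. Let $0<\theta<\frac13$, and let $b$ equal $0$ on $[0,\frac13)$, $\theta$ on $[\frac13,1)$, and $1$ thereafter. Then $K=\{0,1\}$, $\Gamma=\mathbb Z$ and $\varphi=b$.

In (3.1) only terms $y_i=\frac13$ are useful, and three of them are better replaced by adding 1 to $\kappa$. Hence $\Phi(t)=\theta\lfloor3t\rfloor$ on $[0,1)$, and $\Lambda=\frac13$, however small $\theta$ is. If the small step is removed, or is moved from $\frac13$ to $\frac12$, then $b$ becomes a look function and $\Lambda=0$.
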